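# The limits of linear summaries of order statistics for quantile-distribution functions, with application to naïve Bayes classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares, L-moment matching and quantile matching all reduce a sample of size $n$ to $m$ linear combinations of its order statistics, with weights fixed in advance. We determine the worst-case cost of this reduction for the flattened generalised logistic distribution, allowing any fixed weights and any processing of the $m$ values. Over all quantile functions of this four-parameter form, the minimax squared Hellinger risk has order $m^{-5/6}n^{-1/6}$ for $4\le m\le n/\log^3 n$, whereas the full sample gives $O(n^{-1}\log^2 n)$. When the three non-location coefficients are restricted to be nonnegative, the risk is $n^{-1+\Theta(1/m)}$ up to logarithmic factors. In the unrestricted family and the same range of $m$, classification with $d$ conditionally independent variables has a threshold at $d\asymp m^{5/6}n^{1/6}$. Well below it, a naïve Bayes classifier is uniformly consistent. Well above it, every classifier based on such summaries performs nearly at chance on some problem whose Bayes error is nearly zero.

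**Keywords** Quantile estimation · L-statistics · Minimax lower bounds · Naïve Bayes

## 1 Introduction

A distribution can be specified through a quantile function that is linear in its parameters (Gilchrist 2000; Karvanen 2006). Such models cover many shapes with few coefficients, but their likelihood is rarely explicit. They are therefore usually fitted from L-moments (Hosking 1990) or by regression on order statistics. For other quantile distributions, approximate Bayesian computation similarly relies on a few sample quantiles (Drovandi and Pettitt 2011).

Redivo et al. (2023) developed the regression approach for the flattened generalised logistic distribution (*fgld*) of Chakrabarty and Sharma (2021). Their estimator consists of four linear combinations of the order statistics, from which they derived a two-sample test, a variable selection method and a naïve Bayes classifier. They also observed that the estimator need not be best linear unbiased. This raises the question of how much better weights, more linear combinations or a better decision rule could achieve.

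Existing answers mainly concern asymptotic variance at a fixed distribution. Optimal weights for location and scale go back to Lloyd (1952) and Chernoff et al. (1967). For linear quantile functions, Peng et al. (2023) give optimal weights for a fixed set of sample quantiles, and Alvarez and Orestes (2026) study optimally weighted L-moments whose number may grow.

Another line of work shows that prescribed order statistics can be asymptotically sufficient. This holds for smooth local alternatives to uniformity (Weiss 1974) and for certain location models with a singular endpoint (Janssen and Reiss 1988; Marohn 1991). In finite samples, Wang and Gao (2026), sharpening Compton and Valiant (2025), attain the optimal location error for every symmetric log-concave density by adaptively weighting logarithmically many order statistics.

Here we prove converses that hold for arbitrary fixed weights and arbitrary, possibly nonlinear, estimators. We know of no earlier lower bound of this kind for quantile models. Two different answers emerge for the *fgld*. With nonnegative coefficients, order $\log n/\log\log n$ linear combinations are necessary and sufficient for a risk within logarithmic factors of $1/n$. If every coefficient vector that gives a quantile function is allowed, one needs $n$ of them, up to logarithmic factors. In the latter model the estimator of Redivo et al. (2023), projected onto the parameter space, has worst-case rate $n^{-1/6}$. No method using a bounded number of fixed linear combinations has a better rate.

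Section 2 introduces the models and states the lower and upper bounds. Section 3 treats variable selection and classification, and Sect. 4 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Quantile-based distributions and their summaries

Fix an odd integer $k\ge3$. Let $\mathcal Q_k$ be the set of nonconstant quantile functions in the span of
$$1,\ u,\ \dots,\ u^{k-2},\ \log u,\ \log(1-u).$$
This family has $k+1$ parameters. Equivalently, $Q\in\mathcal Q_k$ when
$$q(u)=Q'(u)=\frac{R(u)}{u(1-u)},\tag{1}$$
where $R\not\equiv0$ is a polynomial of degree less than $k$ that is nonnegative on $[0,1]$. For $k=3$ we obtain the *fgld* in the form fitted by Redivo et al. (2023, Eq. 8),
$$Q(u)=\theta_0+\theta_1u+\theta_2\log u-\theta_3\log(1-u),$$
with $\theta_2,\theta_3\ge0$ and $\theta_1\ge-(\sqrt{\theta_2}+\sqrt{\theta_3})^2$. We write $\mathcal Q_+\subset\mathcal Q_3$ for the customary subfamily with $\theta_1\ge0$.

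Let $P_Q$ be the law with quantile function $Q$. We use total variation $\mathrm{TV}$ and the squared Hellinger distance $H^2=\frac12\int(\sqrt f-\sqrt g)^2$, which satisfy $H^2\le \mathrm{TV}\le\sqrt2H$. Positive constants $c,C$ may change from line to line. They depend only on $k$ and on any subscripts shown.

### 2.1 Linear summaries

Let $\mathbf X_{(\cdot)}$ be an ordered IID sample of size $n$ from $P_Q$. We write $X_{(i)}=Q(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics. A *summary of length $m$* is a vector $\mathbf A\mathbf X_{(\cdot)}$, where $\mathbf A$ is any $m\times n$ matrix chosen without seeing the sample.

Examples are $m$ sample quantiles, $m$ sample L-moments, and the least squares estimator
$$\hat{\boldsymbol\theta}=(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top\mathbf X_{(\cdot)},\qquad\text{where } E[\mathbf X_{(\cdot)}]=\mathbf B\boldsymbol\theta.\tag{2}$$
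The best risk attainable from a summary is
$$\mathcal R_{n,m}(\mathcal Q)=\inf_{\mathbf A}\ \inf_{\hat P}\ \sup_{Q\in\mathcal Q}E\,H^2\big(P_Q,\hat P(\mathbf A\mathbf X_{(\cdot)})\big).$$
The estimate $\hat P$ need not belong to the family.

### 2.2 Shifts that a summary cannot detect

We compare $Q$ with its translate $Q+\delta$ through
$$\Delta(Q,\delta)=\mathrm{TV}\big(\mathbf A\mathbf X_{(\cdot)},\ \mathbf A\mathbf X_{(\cdot)}+\delta\mathbf A\mathbf 1\big).$$
Since $\mathbf A$ is arbitrary and $m$ may be comparable to $n$, a normal approximation is not available. We use instead the following inequality, whose constants do not depend on either dimension.

**Lemma 1** *Let $\mathbf S$ have density $e^{-V}$ on $(0,\infty)^n$, with $V$ of class $C^2$. Put $\mathbf D=\mathrm{diag}(\mathbf s)$ and suppose that $\nabla^2V(\mathbf s)\preceq\Lambda(\mathbf s)\mathbf D^{-2}$, where $\Lambda\ge0$. For a matrix $\mathbf M$ of full row rank and a vector $\mathbf v$, define*
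$$\mathcal E(\mathbf s)=\mathbf v^\top(\mathbf M\mathbf D^2\mathbf M^\top)^{-1}\mathbf v,\qquad \tau=\min(1,\mathcal E).$$
*Then*
$$\mathrm{TV}(\mathbf M\mathbf S,\mathbf M\mathbf S+\mathbf v)\le E[\tau]+\tfrac12\sqrt{E[(16+\Lambda)\tau]}.$$

To apply it, fix $a\in(0,1)$, put $x_0=Q(a)$, and let $N$ count the observations below $x_0$. Insert $x_0$ into the ordered sample and call the $n$ successive gaps $S_1,\dots,S_n$. If $\mathbf c^\top\mathbf 1=1$, then
$$\mathbf c^\top\mathbf X_{(\cdot)}-x_0=\sum_je_j(\mathbf c)S_j,\qquad 
e_j(\mathbf c)=\begin{cases}-\sum_{i\le j}c_i,&j\le N,\\ \ \ \ \sum_{i\ge j}c_i,&j>N.\end{cases}$$
Define the random variable
$$\sigma^2=\min\Big\{\sum_je_j(\mathbf c)^2S_j^2:\ \mathbf c\text{ in the row space of }\mathbf A,\ \mathbf c^\top\mathbf 1=1\Big\},$$
with $\sigma=\infty$ if $\mathbf A\mathbf 1=\mathbf 0$. It measures how precisely the summary locates $x_0$.

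**Lemma 2** *Suppose the density $f$ of $P_Q$ is positive and $C^2$ on $\mathbb R\setminus\{x_0\}$. Let $\omega=\max\{0,-(\log f)''\}$, let $I_i$ index the gaps between $x_0$ and $X_{(i)}$, and put*
$$\Lambda=\sum_i\omega(X_{(i)})\sum_{j\in I_i}S_j^2,\qquad \tau=\min(1,\delta^2/\sigma^2).$$
*For every event $\Omega_0$ determined by $N$,*
$$\Delta(Q,\delta)\le \Pr(\Omega_0^c)+E[\tau]+\tfrac12\sqrt{E[(16+\Lambda)\tau 1_{\Omega_0}]}.$$

The next lemma shows that one summary cannot be precise at many more than $m$ quantile levels.

**Lemma 3** *Let $J_0<J_1<\dots<J_K$ be disjoint intervals in $(0,1)$. For $t=1,\dots,K$, let $a_t$ lie between $J_{t-1}$ and $J_t$, let $Q_t\in\mathcal Q_k$, and define $\sigma_t$ from $(Q_t,a_t)$. For every $m\times n$ matrix $\mathbf A$ there is a $t$ such that, for all $\delta$,*
$$E\min(1,\delta^2/\sigma_t^2)\le\frac mK+4\delta^2z_t,\qquad 
z_t=\sum_{s=0}^K\frac{n|J_s|+1}{(|J_s|\inf_{J_s}q_t)^2}.$$

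In $\mathcal Q_k$ we apply this to densities with a pole, which can be placed at any quantile level. In $\mathcal Q_+$ we use skew logistic densities, whose steep left tail can end at any small level. Put
$$r_{n,m}=\frac1m\Big(\frac mn\Big)^{1/(2k)}.$$

**Theorem 1** *Let $0<\alpha<1$ and $1\le m\le n$, and let $\mathbf A$ be any $m\times n$ matrix. Suppose that either*

(a) *$\mathcal Q=\mathcal Q_k$ and $0<h\le c_\alpha r_{n,m}$, or*

(b) *$\mathcal Q=\mathcal Q_+$ and $0<h\le c_\alpha n^{-1+c_\alpha/m}$.*

*Then there are $Q\in\mathcal Q$ and $\delta>0$ with $H^2(P_Q,P_{Q+\delta})=h$ and $\Delta(Q,\delta)\le\alpha$.*

### 2.3 Minimax rates

Our upper bounds come from fitting the distribution separately between selected sample quantiles. For $s,s'\ge0$, let
$$\pi(t)=\frac{(t+s)(1-t+s')}{(\frac12+s)(\frac12+s')}.$$
We say that a quantile function $G$ has *type $(s,s')$* if $G'=R/\pi$, with $R$ as in (1). A member of $\mathcal Q_k$ conditioned on an interval has this form. Below, $\|\cdot\|$ is the supremum norm on $(0,1)$ and $\ell=k+4$.

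**Lemma 4** *Let $G$ and $\tilde G$ have any types, with $G'=R/\pi$. If $|\tilde G-G|\le\epsilon\|R\|/\pi$ on $(0,1)$, then $\mathrm{TV}(P_G,P_{\tilde G})\le C\epsilon^{1/k}$.*

**Lemma 5** *Let $G$ have type $(s,s')$, and let $\tilde G$ have a type in $[s/9,9s]\times[s'/9,9s']$. Suppose that $G(t_j)=\tilde G(\tilde t_j)$ for $j=1,\dots,\ell-1$, where $t_j$ and $\tilde t_j$ are within $\epsilon\le1/(4\ell)$ of $j/\ell$.*

(a) *We have $\mathrm{TV}(P_G,P_{\tilde G})\le C\epsilon^{1/k}$.*

(b) *If $s,s'\ge1/\rho$ with $\rho\ge1$, then $\|\tilde G'-G'\|\le C\rho^2\epsilon\|G'\|$.*

(c) *If, in addition, $G$ and $\tilde G$ agree at $0$ and $1$ and $\sup G'\le\rho\inf G'$, then $H^2(P_G,P_{\tilde G})\le C\rho^{10}\epsilon^2$.*

Together with Theorem 1, these lemmas give the main results.

**Theorem 2** *For odd $k\ge3$ and $k+1\le m\le n$,*
$$c\,r_{n,m}\le\mathcal R_{n,m}(\mathcal Q_k)\le C\Big(r_{n,m}+\frac{\log^2n}{n}\Big).$$
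*In particular, the risk has exact order $r_{n,m}$ when $m\le n/\log^3n$. For large $n$, the Euclidean projection of (2) onto the cone of coefficients giving a nondecreasing $Q$ has worst-case risk of exact order $n^{-1/(2k)}$.*

For the *fgld*, $r_{n,m}=m^{-5/6}n^{-1/6}$. Adding polynomial terms makes the loss worse: with $u^2$ and $u^3$ included, the best rate for summaries of bounded length is $n^{-1/10}$.

**Theorem 3** *For $n\ge2$ and $1\le m\le n$,*
$$c\,n^{-1+c/m}\le\mathcal R_{n,m}(\mathcal Q_+)\le C\,n^{-1+C/m}\log^2n.$$

Thus $n\mathcal R_{n,m}(\mathcal Q_+)$ is bounded by a power of $\log n$ exactly when $m$ is at least of order $\log n/\log\log n$.

By Lemma 4, the law is continuous in the coefficients for total variation. Both theorems therefore remain true if only interior parameter values are allowed.

## 3 Application to supervised classification

Consider two equally likely classes and $d$ variables that are independent given the class. All $2d$ class-conditional quantile functions belong to $\mathcal Q$, and there are $n$ training observations per class. An *$m$-summary classifier* fixes an $m\times n$ matrix $\mathbf A_j$ for each variable and applies it to the ordered training values in each class. Its prediction is any function, possibly randomised, of these summaries and of the new observation.

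The classifier of Redivo et al. (2023) has this form with $m=4$. So do its versions that select or weight variables using the fitted class coefficients.

Theorem 1 already limits variable selection. A two-sample test of level $\alpha_0$ based on the summaries has power at most $\alpha_0+\alpha$ against the pair $(Q,Q+\delta)$. The next result shows that pooling evidence across variables does not repair this.

**Theorem 4** (a) *Let $0<\varepsilon<1/2$ and $1\le m\le n$. Suppose that either*
$$\mathcal Q=\mathcal Q_k,\ \ d\ge C_\varepsilon/r_{n,m},\qquad\text{or}\qquad \mathcal Q=\mathcal Q_+,\ \ d\ge C_\varepsilon n^{1-c_\varepsilon/m}.$$
*For every $m$-summary classifier there is a model with Bayes error at most $\varepsilon$ on which its expected error is at least $\frac12-\varepsilon$.*

(b) *For either family, some $m$-summary naïve Bayes classifier has expected error at most the Bayes error plus $3\sqrt{d\,\mathcal R_{n,m}(\mathcal Q)}$ in every model.*

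For $\mathcal Q_3$ and $4\le m\le n/\log^3n$, the threshold is therefore $d\asymp m^{5/6}n^{1/6}$. In the worst case, classifiers built on the least squares coefficients fail once $d/n^{1/6}\to\infty$. The same training data permit uniform consistency whenever $d=o(n/\log^2n)$.

## 4 Concluding remarks

The obstruction found here lies in the summary, so it cannot be removed by changing the estimator, test or classifier applied to it. It covers two-step methods whose weighting matrix is computed from the same $m$ quantiles or L-moments. It does not cover methods that return to the full sample with data-dependent weights.

All our lower bounds are worst-case statements, and they are compatible with root-$n$ behaviour at each fixed interior parameter. Two gaps remain. The bounds in Theorem 2 differ by up to $\log^2n$ when $m$ is close to $n$, and the constants in the two exponents of Theorem 3 are not matched. We have also not studied the computational cost of the piecewise fits.

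## Appendix

### Proof of Lemma 1

We use the integration by parts of Malliavin calculus (Nualart 2006). The Frobenius-norm estimate that removes the dimension is a form of the strong self-concordance of the logarithmic barrier (Laddha et al. 2020).

Let $\mathbf K=\mathbf M\mathbf D^2\mathbf M^\top$ and define
$$\mathbf w=\mathbf D^2\mathbf M^\top\mathbf K^{-1}\mathbf v,\qquad \mathbf y=\mathbf D^{-1}\mathbf w,\qquad \boldsymbol\Pi=\mathbf I-\mathbf D\mathbf M^\top\mathbf K^{-1}\mathbf M\mathbf D.$$
Then $\mathbf M\mathbf w=\mathbf v$, $|\mathbf y|^2=\mathcal E$, and $\boldsymbol\Pi$ is an orthogonal projection. The derivative of $\mathbf D^2$ in the direction $\mathbf D\mathbf z$ is $2\mathbf D^2\mathrm{diag}(\mathbf z)$. Writing a prime for the Jacobian, we obtain
$$\mathbf D^{-1}\mathbf w'\mathbf D=2\boldsymbol\Pi\,\mathrm{diag}(\mathbf y),\qquad \mathbf D\nabla\mathcal E=-2(y_1^2,\dots,y_n^2)^\top.\tag{3}$$

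Choose a smooth, compactly supported $\zeta:\mathbb R^n\to[0,1]$ with $\zeta(\mathbf 0)=1$ and $|\nabla\zeta|\le1$. For $\beta>0$, set
$$\chi=\frac{\zeta(\beta\log\mathbf s)}{1+\mathcal E},\qquad\boldsymbol\xi=\chi\mathbf w.$$
The field $\boldsymbol\xi$ is smooth and compactly supported in the open orthant. By (3), $|\mathbf D\nabla\chi|\le(2+\beta)/(1+\mathcal E)$. Since $\mathcal E/(1+\mathcal E)^2\le\tau$, it follows that
$$|\mathbf D^{-1}\boldsymbol\xi|^2\le\tau,\qquad \mathrm{tr}\{(\boldsymbol\xi')^2\}\le\|\mathbf D^{-1}\boldsymbol\xi'\mathbf D\|_F^2\le(4+\beta)^2\tau.$$

Put $T=\nabla V\cdot\boldsymbol\xi-\mathrm{div}\,\boldsymbol\xi$. Integration by parts gives $E[\boldsymbol\xi\cdot\nabla g]=E[gT]$ for every $C^1$ function $g$. It also gives
$$E[\nabla V\cdot\boldsymbol\xi'\boldsymbol\xi]=E[\boldsymbol\xi\cdot\nabla\mathrm{div}\,\boldsymbol\xi+\mathrm{tr}\{(\boldsymbol\xi')^2\}].$$
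Taking $g=T$ and combining the two identities,
$$E[T^2]=E[\boldsymbol\xi^\top\nabla^2V\boldsymbol\xi+\mathrm{tr}\{(\boldsymbol\xi')^2\}]\le E[\{\Lambda+(4+\beta)^2\}\tau].$$

Now let $\varphi$ be smooth with $|\varphi|\le\frac12$. Because $\mathbf M\boldsymbol\xi=\chi\mathbf v$,
$$\frac d{dt}E[\chi\,\varphi(\mathbf M\mathbf S+t\mathbf v)]=E[T\varphi(\mathbf M\mathbf S+t\mathbf v)].$$
Integrating over $t\in[0,1]$ yields
$$|E\varphi(\mathbf M\mathbf S+\mathbf v)-E\varphi(\mathbf M\mathbf S)|\le E[1-\chi]+\tfrac12\sqrt{E[T^2]}.$$
As $\beta\to0$, $E[1-\chi]\to E[\mathcal E/(1+\mathcal E)]\le E[\tau]$. Taking the supremum over $\varphi$ completes the proof. ∎

### Proof of Lemma 2

We may assume that $\mathbf A\mathbf 1\ne\mathbf 0$ and, after deleting redundant rows, that $\mathbf A$ has full row rank. Given $N$, we have $\mathbf X_{(\cdot)}=x_0\mathbf 1+\mathbf L\mathbf S$, where $\mathbf L$ is invertible and $(\mathbf L\mathbf S)_i=\pm\sum_{j\in I_i}S_j$. The conditional density of $\mathbf S$ is proportional to $\prod_if(x_i)$ on the whole orthant, with $\mathbf x=x_0\mathbf 1+\mathbf L\mathbf s$. By Cauchy–Schwarz, for every vector $\mathbf w$,
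$$\mathbf w^\top\nabla^2V\mathbf w\le\sum_i\omega(x_i)\Big(\sum_{j\in I_i}w_j\Big)^2\le\Lambda|\mathbf D^{-1}\mathbf w|^2.$$

Take $\mathbf M=\mathbf A\mathbf L$ and $\mathbf v=\delta\mathbf A\mathbf 1$. Since $(\mathbf L^\top\mathbf c)_j=e_j(\mathbf c)$, substituting $\mathbf c=\mathbf A^\top\boldsymbol\lambda$ gives
$$\mathcal E=\sup_{\boldsymbol\lambda\ne\mathbf 0}\frac{(\boldsymbol\lambda^\top\mathbf v)^2}{|\mathbf D\mathbf M^\top\boldsymbol\lambda|^2}=\frac{\delta^2}{\sigma^2}.$$
Apply Lemma 1 conditionally on $N$ on $\Omega_0$, and bound the conditional distance by one elsewhere. Convexity of total variation and Jensen's inequality give the result. ∎

### Proof of Lemma 3

The claim is trivial if $\mathbf A\mathbf 1=\mathbf 0$. Otherwise, construct all $K$ samples from the same uniform order statistics. For $\mathbf c$ in the row space of $\mathbf A$, let $\Psi(u)=\sum_ic_i1\{U_{(i)}\le u\}$, and let $\bar\Psi_s$ be its average over $J_s$. The vectors
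$$(\bar\Psi_s-\bar\Psi_{s-1})_{s=1}^K$$
form a random subspace $\mathcal V\subset\mathbb R^K$ of dimension at most $m$, which does not depend on $t$.

We use the trace argument familiar from Kolmogorov widths (Pinkus 1985). Let $p_t$ be the $t$-th diagonal entry of the orthogonal projection onto $\mathcal V$. Then $\sum_tp_t\le m$, so some $t$ has $E[p_t]\le m/K$. The squared distance from the $t$-th unit vector to $\mathcal V$ is $1-p_t$.

Take $\mathbf c$ attaining $\sigma_t$, and put $e(u)=1\{u>a_t\}-\Psi(u)$. This function equals $e_j(\mathbf c)$ when $Q_t(u)$ lies in the $j$-th gap, and it vanishes outside the gaps. If $J_s$ contains $\nu_s$ uniform observations, they divide it into $\nu_s+1$ pieces, on each of which $e$ is constant. Subdividing a gap can only decrease a sum of squared lengths. Hence, by Cauchy–Schwarz,
$$\sigma_t^2\ge\sum_s(\inf_{J_s}q_t)^2\sum_{\text{pieces }I\subset J_s}\Big(\int_Ie\Big)^2\ge\sum_s\frac{(|J_s|\inf_{J_s}q_t)^2}{\nu_s+1}\,\bar e_s^{\,2},$$
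where $\bar e_s=1\{s\ge t\}-\bar\Psi_s$.

Let $Z_t=\sum_s(\nu_s+1)/(|J_s|\inf_{J_s}q_t)^2$, so that $E[Z_t]=z_t$. The successive differences of the $\bar e_s$ form the $t$-th unit vector minus an element of $\mathcal V$. Therefore
$$1-p_t\le4\sum_s\bar e_s^{\,2}\le4Z_t\sigma_t^2.$$
Consequently
$$\min(1,\delta^2/\sigma_t^2)\le p_t+(1-p_t)\delta^2/\sigma_t^2\le p_t+4\delta^2Z_t,$$
and we take expectations. ∎

### Proof of Theorem 1

Hellinger distance is continuous under translation. It therefore suffices to find $Q$ and $\delta_*$ such that $\Delta(Q,\delta)\le\alpha$ for all $0\le\delta\le\delta_*$, and $H^2(P_Q,P_{Q+\delta_*})$ is at least the stated bound on $h$. Writing $I=1/q$, we shall use the identity
$$(\log f)''(Q(u))=I(u)I''(u).\tag{4}$$

**Part (a).** For $a\in[\frac14,\frac34]$, take
$$q(u)=\frac{(u-a)^\nu}{u(1-u)},\qquad \nu=k-1,\qquad Q(a)=0.$$
This law belongs to $\mathcal Q_k$, and its density is positive and smooth on $\mathbb R\setminus\{0\}$. For $y=u-a>0$,
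$$y^{\nu+2}I''(u)=\nu(\nu+1)u(1-u)-2\nu(1-2u)y-2y^2.$$
For fixed $u$, the right side is concave in $y\in[0,u]$. It is positive at $y=0$, and at $y=u$ it equals $(\nu-1)u\{\nu(1-u)+2u\}>0$. Thus $I''>0$ for $u>a$, and by reflection also for $u<a$. By (4), $\Lambda=0$, and Lemma 2 gives $\Delta\le3\sqrt{E[\tau]}$.

Set $K=\lceil18m/\alpha^2\rceil$ and $\eta=1/(6K+2)$, and choose
$$J_s=[\tfrac14+3s\eta,\ \tfrac14+(3s+1)\eta],\qquad a_t=\tfrac14+(3t-1)\eta.$$
Let $Q_t$ be the law above with $a=a_t$. On the $j$-th interval to either side of $a_t$ we have $q_t\ge(j\eta)^{k-1}$. As $\sum_jj^{-4}<3/2$,
$$z_t\le3(n\eta+1)\eta^{-2k}\le C_\alpha(n/m)m^{2k}.$$
Take $\delta_*=c_\alpha m^{-k}(m/n)^{1/2}$. Lemma 3 provides a $t$ for which $E[\tau]\le\alpha^2/9$, and hence $\Delta\le\alpha$, for all $\delta\le\delta_*$.

Finally, $f(x)\asymp|x|^{1/k-1}$ for $0<|x|\le c$, uniformly in $a$. For $0<\gamma\le\frac12$, the interval $[0,\gamma\delta_*]$ has probability at least $c(\gamma\delta_*)^{1/k}$ under $Q$, and at most $C\gamma\delta_*^{1/k}$ under $Q+\delta_*$. For a small fixed $\gamma$, the second probability is at most a quarter of the first. Thus $H^2\ge c\delta_*^{1/k}\ge c_\alpha r_{n,m}$.

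**Part (b).** For $50/n\le a\le1/4$, take $Q(u)=a\log u-\log(1-u)$. Let $\Omega_0=\{na/2\le N\le2na\}$, so that $\Pr(\Omega_0^c)\le4/(na)$ by Chebyshev's inequality. We first show that
$$\|\Lambda1_{\Omega_0}\|_2\le C,\tag{5}$$
where $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

By (4),
$$\omega(Q(u))=\frac{2au(1-u)}{\{a+(1-a)u\}^4}\le\min\Big\{\frac{2u}{a^3},\frac{2a(1-u)}{u^3}\Big\}.$$
Write $\omega_i=\omega(X_{(i)})$. Hölder's inequality and the moments of the beta distribution give
$$\|\omega_i\|_4\le\frac{Ci}{na^3}\ \text{ for all }i,\qquad \|\omega_i\|_4\le\frac{Can^2(n+1-i)}{i^3}\ \text{ for }i\ge25.$$
The spacing $D_j=X_{(j+1)}-X_{(j)}$ is a sum of two exponential variables with means $a/j$ and $1/(n-j)$. Hence $\|D_j\|_8\le Ca/j$ for $j\le2na$, and $\|D_j\|_8\le C/(n-j)$ for $j\ge na/2$. On $\Omega_0$,
$$\Lambda\le\sum_{j\le2na}D_j^2\sum_{i\le j}\omega_i+\sum_{na/2\le j<n}D_j^2\sum_{i>j}\omega_i.$$
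We have $\|D_j^2\omega_i\|_2\le\|D_j\|_8^2\|\omega_i\|_4$ and $\sum_{i=j+1}^n(n+1-i)i^{-3}\le(n-j)^2/(nj^2)$. Minkowski's inequality now gives
$$\|\Lambda1_{\Omega_0}\|_2\le C\sum_{j\le2na}\frac1{na}+C\sum_{j\ge na/2}\frac{na}{j^2}\le C,$$
which is (5). Lemma 2 and Cauchy–Schwarz then yield
$$\Delta\le4/(na)+C\,(E[\tau])^{1/4}.\tag{6}$$

Fix a small $\gamma\in(0,1)$ depending on $\alpha$. Put $K=\lceil m/\gamma\rceil$ and $\rho=(n/4)^{1/(2K)}$. Since $\rho\ge\frac12n^{\gamma/(4m)}$, it is enough to treat $h\le c_\alpha\rho/n$.

If $\rho<50/\alpha$, we can ensure $h\le\alpha^2/(2n)$. Any two translates with $H^2=h$ then have full samples within $\sqrt{2nh}\le\alpha$ in total variation, and we are done.

If $\rho\ge50/\alpha$, choose
$$b_s=\rho^{2s}/n,\qquad J_s=[b_s,2b_s],\qquad a_t=\rho^{2t-1}/n,$$
and let $Q_t$ be the law above with $a=a_t$. We have $q_t\ge1$ everywhere and $q_t\ge a_t/(2b_s)$ on $J_s$. Therefore
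$$z_t\le\sum_{s\ge t}\frac{2n}{b_s}+\sum_{s<t}\frac{8nb_s}{a_t^2}\le\frac{20n}{\rho a_t}.$$
Take $t$ from Lemma 3, write $a=a_t$, and set $\delta_*^2=\gamma\rho a/(80n)$. Then $E[\tau]\le2\gamma$ for $\delta\le\delta_*$. Since $na\ge\rho$, (6) gives $\Delta\le\alpha$ when $\gamma$ is small enough.

Moreover, $\delta_*\le a$ and $q\le4$ on $[a/2,a]$. The shift therefore lowers the probability of $(-\infty,Q(a)]$ from $a$ to at most $a-\delta_*/4$. Thus $H^2\ge\delta_*^2/(128a)\ge c_\alpha\rho/n$. ∎

### Proof of Lemma 4

The exponent $1/k$ is familiar from the regularity of polynomial images of measures (Bogachev et al. 2018). We give a direct argument.

If $W$ is a polynomial of degree at most $p$ and $J\subset[0,1]$ is an interval, then
$$\int_J|W|\ge c_p|J|^{p+1}\|W\|.\tag{7}$$
This follows by rescaling $J$ to unit length and using equivalence of norms.

Let $\eta=C_1\epsilon^{1/k}$. We may assume $\eta<1/6$, since otherwise the claim is trivial. For $t\in[2\eta,1-2\eta]$, we have $\pi\le3\pi(t)$ on $[t-\eta,t+\eta]$. By (7), both $G(t+\eta)-G(t)$ and $G(t)-G(t-\eta)$ are at least $c\eta^k\|R\|/\pi(t)$. For $C_1$ large enough, this implies
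$$G(t-\eta)\le\tilde G(t)\le G(t+\eta).$$
The corresponding distribution functions therefore satisfy $\sup|F-\tilde F|\le3\eta$, and the supports overlap.

In the interior of the overlap, solutions of $F-\tilde F=y$ correspond to zeros of $t\mapsto G(t+y)-\tilde G(t)$. The derivative of this function is rational, with a numerator of degree at most $k+1$. By Rolle's theorem there are at most $k+2$ zeros, unless the function vanishes identically. In that case the level set contains an interval, which can happen for only countably many $y$.

The variation of a continuous function is the integral over $y$ of the number of times it takes the value $y$ (Banach's indicatrix theorem). So $F-\tilde F$ has variation at most $6(k+2)\eta$ on the overlap. On each remaining half-line it is monotone, with variation at most $3\eta$. Its variation over $\mathbb R$ equals $2\,\mathrm{TV}(P_G,P_{\tilde G})$. ∎

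### Proof of Lemma 5

Rescale both functions so that $G(t_{\ell-1})-G(t_1)=1$. All the points $t_j,\tilde t_j$ lie in $[1/(2\ell),1-1/(2\ell)]$. By concavity, $2\min(t,1-t)\le\pi(t)\le2$, and the same holds for $\tilde\pi$. Hence (7) gives $\|R\|\asymp\|\tilde R\|\asymp1$.

For $g=\tilde G-G$ we obtain $|g(t_j)|=|\tilde G(t_j)-\tilde G(\tilde t_j)|\le C\epsilon$. Write $g'=W/(\pi\tilde\pi)$, where $\deg W\le k+1$. On at least one of the $k+2$ intervals $(t_j,t_{j+1})$, the polynomial $W$ does not change sign. On that interval $\int|W|\le C\epsilon$, so $\|W\|\le C\epsilon$ by (7).

The condition on the types gives $\tilde\pi\asymp\pi$. On $(0,\frac12]$ we have $\pi(t)\asymp(t+s)/(\frac12+s)$, so direct integration gives $\int_t^{1/2}\pi^{-2}\le C/\pi(t)$. The right half is symmetric. Thus
$$|g'|\le C\epsilon/\pi^2,\qquad |g|\le C\epsilon/\pi.$$
Part (a) now follows from Lemma 4. Part (b) follows from $\pi\ge c/\rho$ and $\|G'\|\ge1$.

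In part (c), we also have $G'\ge1/\rho$ and $|G''|\le C\rho^2$. The supports coincide, so $t'=G^{-1}(\tilde G(t))$ is defined, and $|t'-t|\le C\rho^2\epsilon$. The ratio of the two densities at $\tilde G(t)$ is $\tilde G'(t)/G'(t')$, which differs from one by at most $C\rho^5\epsilon$. This gives the Hellinger bound. ∎

### Proof of Theorems 2 and 3

**Lower bounds.** Use Theorem 1 with $\alpha=1/2$. Every estimate satisfies $H^2(P_Q,\hat P)+H^2(P_{Q+\delta},\hat P)\ge h/2$. Integrating against the minimum of the two laws of the summary shows that the two risks sum to at least $h/4$.

For the upper bounds we may assume that $n$ exceeds a constant depending on $k$.

**Least squares.** By (1), each $X_i$ is an $\|R\|$-Lipschitz function of a standard logistic variable. Sorting is a contraction in Euclidean norm. The logistic law, being log-concave, satisfies a Poincaré inequality $\mathrm{Var}(g)\le C\,E|\nabla g|^2$ (Bobkov 1999), and its products do so with the same constant. Hence $\mathrm{Cov}(\mathbf X_{(\cdot)})\preceq C\|R\|^2\mathbf I$.

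For $i/n\in[\frac14,\frac34]$, the $i$-th row of $\mathbf B$ is uniformly $o(1)$ from the vector of basis functions at $i/n$. These functions are linearly independent on that interval, so $\mathbf B^\top\mathbf B\succeq cn\mathbf I$. Since (2) is unbiased,
$$E|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2\le C\|R\|^2/n.$$
The projection $\tilde{\boldsymbol\theta}$ onto the closed convex cone has no larger error.

Each basis function is bounded in absolute value by $C/\{u(1-u)\}$. Lemma 4 therefore applies with $\epsilon=C|\tilde{\boldsymbol\theta}-\boldsymbol\theta|/\|R\|$. If the projected function is constant, then $\epsilon\ge c$ and the same conclusion is trivial. Jensen's inequality gives risk at most $Cn^{-1/(2k)}$. This also proves the upper bound in Theorem 2 for $m=k+1$ and $m=k+2$.

**Piecewise fits.** For $0<u<1$, write $x(u)=X_{(\lceil nu\rceil)}$ and $U_n(u)=U_{(\lceil nu\rceil)}$. Put $U_n(0)=0$, $U_n(1)=1$ and $\lambda_0=n^{-1}\log^2n$. Let $\Omega$ be the event that
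$$|U_n(u')-U_n(u)-(u'-u)|\le C\sqrt{(u'-u)\log n/n}\quad\text{whenever }u'-u\ge\lambda_0.$$
Each increment has a beta distribution. Bernstein's inequality and a union bound over pairs of ranks give $\Pr(\Omega^c)\le1/n$.

A *block* is an interval $J=[b,b+\lambda]\subset[0,1]$ with $\lambda\ge\ell\lambda_0$, whose distances from $0$ and from $1$ are each either zero or at least $\lambda_0$. It is *interior* if both distances are positive. Define
$$\lambda'=U_n(b+\lambda)-U_n(b),\qquad G_J(t)=Q(U_n(b)+\lambda't).$$
The function $G_J$ has type $\big(U_n(b)/\lambda',\{1-U_n(b+\lambda)\}/\lambda'\big)$.

Call $\tilde G$ *admissible* if its type is within a factor $3$ of $(b/\lambda,(1-b-\lambda)/\lambda)$ in each coordinate. For an interior block, we also require $\tilde G(0)=x(b)$ and $\tilde G(1)=x(b+\lambda)$. Let $\tilde G_J$ be an admissible function whose distribution function $\tilde F$ minimises
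$$\max_{1\le j<\ell}|\tilde F(x(b+j\lambda/\ell))-j/\ell|$$
to within $1/n$. The choice can be made measurably from a countable dense set, after normalising the endpoints for interior blocks.

On $\Omega$, the true $G_J$ is admissible. Lemma 5 then applies to $G_J$ and $\tilde G_J$, in either order, with
$$\epsilon_J=\frac1n+\max_j\Big|\frac{U_n(b+j\lambda/\ell)-U_n(b)}{\lambda'}-\frac j\ell\Big|\le C\sqrt{\frac{\log n}{n\lambda}}=o(1).\tag{8}$$

Given a partition $\mathcal J$ of $[0,1]$ into blocks, estimate $P_Q=\sum_J\lambda'_JP_{G_J}$ by $\hat P=\sum_J\lambda_JP_{\tilde G_J}$. The triangle inequality and convexity give, on $\Omega$,
$$\begin{aligned}H^2(P_Q,\hat P)&\le\sum_J\Big(\sqrt{\lambda_J}-\sqrt{\lambda'_J}\Big)^2+2\sum_J\lambda_JH^2(P_{G_J},P_{\tilde G_J})\\&\le C|\mathcal J|\frac{\log n}n+2\sum_J\lambda_JH^2(P_{G_J},P_{\tilde G_J}).\end{aligned}\tag{9}$$

**The partition for $\mathcal Q_k$.** Suppose $m\ge k+3$. Let $L\ge0$ be the largest integer with $\ell2^L-1\le m$ and $\lambda_*:=2^{-L}\ge\ell\lambda_0$. We *accept* a block if it is interior and $\sup\tilde G_J'\le3\inf\tilde G_J'$. Starting from $[0,1]$, bisect every block that is not accepted, stopping at length $\lambda_*$. This procedure uses only the prescribed order statistics $x(j/(\ell2^L))$, $1\le j<\ell2^L$, of which there are at most $m$.

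Let $\mathcal Z$ be the set of complex zeros of $u(1-u)R(u)$. Call a dyadic block *close* if $\mathrm{dist}(U_n(b),\mathcal Z)\le C_1\lambda$ and $\lambda'\ge\lambda/2$. At each level, the left endpoints $U_n(b)$ of close blocks are at least $\lambda/2$ apart. For every sample, there are therefore at most $C$ close blocks per level.

On $\Omega$, a block that is not close is interior, provided $C_1>2$. It also satisfies
$$|(\log G_J')'|\le\frac{2(k+1)}{C_1-2}.$$
For large $C_1$, this gives $\sup G_J'\le2\inf G_J'$. By (8) and Lemma 5(b) with $\rho=3$, the block is accepted. Thus only close blocks are bisected, and $|\mathcal J|\le C\log n$.

By Lemma 5(c), with $\tilde G_J$ in the role of $G$, each accepted block contributes at most $C\log n/n$ to (9). Every other block in $\mathcal J$ is close and has length $\lambda_*$. By Lemma 5(a), it contributes at most $C\lambda_*\epsilon_J^{1/k}$.

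Given $U_n(b)$ and $U_n(b+\lambda)$, the rescaled observations between them are uniform order statistics. Hence, for each fixed block, $\epsilon_J$ is independent of the event that $J$ is close, and $E[\epsilon_J^2]\le C/(n\lambda)$. Consequently
$$E\sum_{|J|=\lambda_*}\lambda_*\epsilon_J^{1/k}1\{J\text{ is close}\}\le C\lambda_*(n\lambda_*)^{-1/(2k)}.$$
Since $\lambda_*\le C\max(1/m,\lambda_0)$, the total risk is at most $C(r_{n,m}+\lambda_0)$. This proves Theorem 2.

**The partition for $\mathcal Q_+$.** Here $k=3$. For $m<4\ell$, the upper bound is trivial once $C$ is large. Otherwise put
$$L=\min\{\lfloor m/(2\ell)\rfloor-1,\ \lfloor\tfrac12\log_2n\rfloor\},\qquad \varrho=(2\ell\lambda_0)^{-1/L}.$$
Then $2\le\varrho\le Cn^{C/m}$. Cut $[0,1]$ at the points $\frac12\varrho^{-j}$, $0\le j\le L$, and at their reflections about $\frac12$. The fits use at most $\ell(2L+2)-1\le m$ order statistics.

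The two outer blocks contribute at most $C\lambda_0$ to (9). On $\Omega$, every interior block has $s,s'\ge1/(3\varrho)$. It also has $\sup G_J'\le3\varrho\inf G_J'$, because each nonnegative term of
$$q(u)=\theta_1+\theta_2/u+\theta_3/(1-u)$$
varies by at most that factor. Lemma 5(c), (8) and (9) bound the risk by $C(\lambda_0+L\varrho^{10}\log n/n)$. This proves Theorem 3. ∎

### Proof of Theorem 4

**Part (a).** Put $M=\log(1/\varepsilon)$, $h=M/d$ and $\alpha=\varepsilon^2/(2M)$. For each variable, Theorem 1 supplies two laws $P,P'$ with $H^2(P,P')=h$, whose summary laws $\mu,\mu'$ satisfy $\mathrm{TV}(\mu,\mu')\le\alpha$. Assign $P$ and $P'$ to the two classes in random order, independently across variables. For every assignment, the Bayes error is at most $\frac12(1-h)^d\le\varepsilon$.

Fix a variable, and let $w$ be the posterior probability, given its two summaries, that the first class received $P$. Then
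$$E|2w-1|=\mathrm{TV}(\mu\otimes\mu',\mu'\otimes\mu)\le2\alpha.$$
Let $f,g$ be the densities of $P,P'$. The predictive densities of the new value in the two classes are $wf+(1-w)g$ and $(1-w)f+wg$. Their squared Hellinger distance is at most
$$\frac{(2w-1)^2}2\int\frac{(f-g)^2}{f+g}\le2|2w-1|\,h.$$

The summaries are independent of the new label. So, for one variable, the two class-conditional joint laws of the summaries and the new value have squared Hellinger distance at most $4\alpha h$. By independence, the distance over all $d$ variables is at most $4\alpha M$. Their total variation is therefore at most $\sqrt{8\alpha M}=2\varepsilon$.

The error averaged over assignments is thus at least $\frac12-\varepsilon$, and some assignment attains this bound.

**Part (b).** Estimate each class-conditional marginal with risk at most $\frac98\mathcal R_{n,m}(\mathcal Q)$, and classify using the products of the estimates. With equal priors, the excess error of a plug-in rule is at most the sum of the total variation errors of the two estimated class laws. Squared Hellinger distance is subadditive over products. By Jensen's inequality, the expected excess error is at most
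$$2\sqrt{2d\cdot\tfrac98\mathcal R_{n,m}(\mathcal Q)}=3\sqrt{d\,\mathcal R_{n,m}(\mathcal Q)}.\qquad ∎$$
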